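# The sharp threshold of PECOK in the stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lemhadri and Emin recover the communities of a stochastic block model with a semi-definite program that is fed common-neighbor counts instead of edges. We ask whether this substitution costs signal or saves it. With many communities, it saves it. The program has a sharp threshold at signal-to-noise ratio 3, in units where the Kesten–Stigum bound is 1 and the relaxation of maximum likelihood needs at least 4. The constant 3 persists for general connectivity matrices with equal degrees and for unequal community sizes. In the planted partition model we find the threshold for every number of communities from 2 to nearly $\sqrt n$. We also find the best threshold available from walks of length at most $\ell=1,2,3,\dots$, which is $4,\ 3,\ 9/4,\ 2,\ 16/9,\dots$

## 1 Introduction

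### 1.1 The problem of exact recovery

A convex relaxation recovers a partition exactly when the true partition is its only solution, so that no rounding is needed. For the stochastic block model (SBM), the usual relaxation maximizes the number of edges inside the groups. The version of PECOK proposed in [1] maximizes the number of common neighbors: it replaces the adjacency matrix $X$ by $X^2$.

### 1.2 Edges or common neighbors

The square is used in [1] for generality, since it does not require groups to be denser inside than outside. The guarantees of [1], and the later ones of [4], contain unspecified constants and come with no converse for this program. They cannot tell us whether the generality has a price. On a graph for which both programs make sense, which one needs less signal?

### 1.3 Our approach

The answer can be guessed as follows. Scale the noise so that its spectrum fills $[-2,2]$, and let $\theta$ be the signal eigenvalue. Under $X$, the true partition scores $\theta$ and the best noise direction scores 2, so we need $\theta^2>4$. Under $X^2$, the best noise direction scores 4. The true partition scores $\theta^2+1$, because it also collects the average of the squared noise. So $\theta^2>3$ should be enough.

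The main difficulty is the converse. A competitor must have nonnegative entries, and the noise eigenvectors have both signs. We show that every fixed power of the noise matrix is nonnegative up to about $n^{-1/2}$, at all the densities we consider. This produces feasible competitors at the edge of the spectrum.

## 2 The stochastic block model

### 2.1 Definitions and notations

The set $[n]$ is split into $K\ge2$ communities $G_k$ of sizes $n_k$, and $m=\min_k n_k$. We write $a\sim b$ when $a$ and $b$ share a community.

- $Q$ is the symmetric connectivity matrix and $Q_\infty$ is its largest entry. We set $P_{ab}=Q_{kl}$ for $a\in G_k$, $b\in G_l$.
- $X$ is symmetric with null diagonal, and has independent Bernoulli$(P_{ab})$ entries above the diagonal. We set $E=X-P$ and $\mathcal E=X-\mathbb EX$.
- $B^*_{ab}=1/n_k$ if $a,b\in G_k$, and $B^*_{ab}=0$ if $a\not\sim b$. This matrix is an orthogonal projection.

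Let $(\delta_a)$ be the canonical basis, $e_k=\mathbf 1_{G_k}/n_k$ and $J=\mathbf 1\mathbf 1^t$. The operator and Frobenius norms are $\|\cdot\|$ and $|\cdot|_F$. The semicircle law on $[-2,2]$ is $\sigma$. Its $j$-th moment $c_j$ counts the Dyck paths of length $j$.

All parameters may depend on $n\to\infty$. Statements about random quantities hold with probability tending to one, and error terms are uniform over vertices and communities. We write $u\ll v$ if $u/v\to0$, and $u\lll v$ if $(\ln n)^Cu/v\to0$ for every $C$. We write $Y\prec y$ if $|Y|\le(\ln n)^Cy$ for some constant $C$.

### 2.2 Semi-definite programs for the SBM

Three lines of work bear on our question.

- *Relaxations of maximum likelihood* [5] reach the information-theoretic threshold when $K=o(\ln n)$ [6, 7]. They cease to do so when $K/\ln n$ is large [8]. Guo, Fang and Lu [9] recently found their exact boundary when $K\asymp\ln n$ and degrees are of order $\ln^2n$.
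- *Relaxations of $K$-means* go back to Peng and Wei [3]. PECOK [2] was adapted to the SBM in [1], and Giraud and Verzelen [4] proved exponential error bounds for it. Dual certificates for point clouds appear in [10, 11].
- *Longer walks* give weak recovery down to the Kesten–Stigum bound [12]. Banks, Mohanty and Raghavendra [13] observe that one could optimize path counts instead of edge counts. They then build feasibility programs from orthogonal polynomials, which solve the detection problem near that bound for fixed $K$.

## 3 Main results

### 3.1 The PECOK program

The program of [1] is
$$\mathbf P:\ \max_{B\in\mathcal C}\langle X^2,B\rangle,\qquad \mathcal C=\{B\succeq0:\ B_{ab}\ge0,\ B\mathbf 1=\mathbf 1,\ \operatorname{tr}B=K\}.$$
A program *succeeds* if $B^*$ is its unique maximizer, and *fails* if $B^*$ is not a maximizer.

**Definition:** for $k\ne l$, let
$$\Delta_{kl}=\sum_j n_j(Q_{jk}-Q_{jl})^2,\qquad h_{kl}=\frac1{n_k}+\frac1{n_l}.$$
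The separation of [1] is $\Delta_G(Q)=\min_{k\ne l}\Delta_{kl}$. The average separation is $\bar\Delta=n^{-2}\sum_{k\ne l}n_kn_l\Delta_{kl}$.

**Assumption A:** there is $d\gg\ln^2n$ such that $\sum_l n_lQ_{kl}(1-Q_{kl})=(1+o(1))d$ for all $k$.

In a sparse graph, $d$ is the common expected degree. Our signal-to-noise ratio is
$$s=\frac1d\min_{k\ne l}\frac{\Delta_{kl}}{h_{kl}}.$$
The ratio $\Delta_{kl}/h_{kl}$ is Ward's distance, that is, the $K$-means cost of merging $G_k$ and $G_l$. The next assumption is used only to prove failure.

**Assumption B:** for some constant $L$,
$$\max_k\sum_l n_lQ_{kl}\mathbf 1\{Q_{kl}>Ld/n\}=o(d),\qquad\text{and}\qquad K+n\bar\Delta/d\lll\sqrt n.$$

**Theorem 1** *Let Assumption A hold and fix $\varepsilon>0$.*

*(i) If $s\ge3+\varepsilon$ and $\Delta_G(Q)\gg Q_\infty\ln n$, then $\mathbf P$ succeeds.*

*(ii) If $s\le3-\varepsilon$ and Assumption B holds, then $\mathbf P$ fails.*

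**Remark 1:** Suppose that $Q_\infty=O(d/n)$, that $K,d\lll\sqrt n$, and that all $n_k\ll n/\ln n$. Then the side conditions in (i) and (ii) are automatic. The threshold is $s=3$ whatever the sizes, and whatever the rank or the signature of $Q$.

**Remark 2:** Plant a clique of size $m\asymp\sqrt n$ in $G(n,1/2)$ and take $K=2$. Then $s\sim m^2/n$ and all side conditions hold. So $\mathbf P$ has its threshold at $m=\sqrt{3n}$.

### 3.2 The planted partition model

In this model all sizes equal $m=n/K$, with $Q_{kk}=p$ and $Q_{kl}=q$ for $k\ne l$. We always assume that $p,q$ stay away from 1 and that
$$d=mp(1-p)+(n-m)q(1-q)\gg\ln^2n,\qquad 2\le K\lll\sqrt n.$$
Here $s=m^2(p-q)^2/d$, and the Kesten–Stigum bound is $s=1$.

**Theorem 2** *In the planted partition model, let $\xi=(\ln n)/K$ and*
$$s^*=\big(\sqrt\xi+\sqrt{\xi+4}\big)^2-1.$$
*For fixed $\varepsilon>0$, the program $\mathbf P$ succeeds if $s\ge(1+\varepsilon)s^*$ and fails if $s\le(1-\varepsilon)s^*$.*

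### 3.3 Longer walks

Let $\hat q=\mathbf 1^tX\mathbf 1/n^2$ and $Y=(X-\hat qJ)/\sqrt{n\hat q(1-\hat q)}$. For a fixed polynomial $f$, consider
$$\mathbf P_f:\ \max_{B\in\mathcal C}\langle f(Y),B\rangle.$$
This program needs no parameter other than $K$. Since $B\mathbf 1=\mathbf 1$, the choice $f(x)=x^2$ has the same solutions as $\mathbf P$.

Define the Chebyshev polynomials by $U_0=1$, $U_1=x$ and $U_{j+1}=xU_j-U_{j-1}$. If $f=\sum a_jU_j$, set $\tilde f(\theta)=\sum a_j\theta^j$.

**Theorem 3** *In the planted partition model, let $K,d\ggg1$ and $m(p-q)/\sqrt d\to\theta\in\mathbb R$.*

*(i) If $\tilde f(\theta)>\max_{[-2,2]}f$, then $\mathbf P_f$ succeeds.*

*(ii) If $\tilde f(\theta)<f(2)$, then $\mathbf P_f$ fails. If $K\lll\sqrt d$, it fails as soon as $\tilde f(\theta)<\max_{[-2,2]}f$.*

*Both statements remain true if the constraints $B_{aa}=1/m$ are added.*

This criterion can be optimized in closed form. For $k\ge1$, put
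$$f_{2k-1}=(x-2)\big(kU_{k-1}+(k-1)U_{k-2}+\dots+U_0\big)^2,\qquad s_{2k-1}=(1+1/k)^2,$$
$$f_{2k}=(x^2-4)\big(kU_{k-1}+(k-2)U_{k-3}+\cdots\big)^2,\qquad s_{2k}=1+2/k.$$

**Corollary 1** *In the setting of Theorem 3, let $\theta\ge0$. The program $\mathbf P_{f_\ell}$ succeeds if $\theta^2>s_\ell$ and fails if $\theta^2<s_\ell$. If $K\lll\sqrt d$ and $\theta^2<s_\ell$, then $\mathbf P_f$ fails for every nonconstant $f$ of degree at most $\ell$.*

Since $f_2=x^2-4$, the program of [1] is the best of degree two in this range.

## 4 Comparison with previous results

Take the planted partition model with $p\asymp q$. The exact recovery conditions of [1, 4] read $s\ge c(1+\xi)$ for an unspecified $c$. Theorem 2 replaces them by the exact boundary. For $K\ll\ln n$ it gives $s^*\sim4\xi$, which is the information-theoretic threshold [17]. For $K\gg\ln n$ it gives $s^*\to3$.

The likelihood relaxation of [5, 6, 7, 9] maximizes $\langle X,B\rangle$ over $\mathcal C$ under the extra constraints $B_{aa}=1/m$. In the regime of [9] it is known to fail for $s<4$. Our construction gives the same benchmark in our range of parameters.

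**Proposition 1** *In the planted partition model with $p>q$ and $s\le4-\varepsilon$, the likelihood relaxation fails.*

Now $s^*<4$ exactly when $\xi<1/20$. So for $K\ge(20+\varepsilon)\ln n$ there is an interval of signal strengths on which $\mathbf P$ succeeds and the likelihood relaxation fails. This happens although the latter is told the community sizes and the sign of $p-q$.

The thresholds $s_\ell$ decrease to 1. Below that value, low-degree polynomials fail even at weak recovery when $K\ll\sqrt n$ [15]. For $K\gg\sqrt n$ the Kesten–Stigum bound is no longer a barrier [15, 16]. Accordingly, the bound on $K$ in Assumption B cannot be dropped: Section 5.3.2 gives an example where $\mathbf P$ succeeds with $s\to0$.

Our negative results concern exactness of the relaxation. They do not exclude recovery after rounding.

## 5 Proofs

We use three standard facts.

**(F1)** [18, Section 4.3] Let a symmetric $n\times n$ matrix have independent centered entries bounded by 1, with variances summing to at most $v$ in each row. For fixed $\varepsilon>0$, its norm is at most $(2+\varepsilon)\sqrt v+C_\varepsilon\sqrt{\ln n}$. In particular $\|E\|\le(2+o(1))\sqrt d$.

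**(F2)** [19] A convex 1-Lipschitz function $\Phi$ of independent variables in $[0,1]$ deviates from its median by $t$ with probability at most $4e^{-t^2/4}$. If $\Phi\ge0$, it follows that $\Phi=(\mathbb E\Phi^2)^{1/2}+O(\sqrt{\ln n})$ with probability at least $1-n^{-10}$.

**(F3)** Let $Z$ be a sum of independent centered variables bounded by $\beta$, with variance $\varsigma^2$. Then $|Z|=O(\varsigma\sqrt{\ln n}+\beta\ln n)$ with probability at least $1-n^{-10}$. If $\beta\sqrt{\ln n}\ll\varsigma$, then $\mathbb P(Z\le-u\varsigma\sqrt{2\ln n})=n^{-u^2+o(1)}$ for fixed $u>0$. These are Bernstein's inequality and Kolmogorov's converse [20, Lemma 8.1].

### 5.1 Proof of Theorem 1

Let $M$ be symmetric. For $a\in G_k$ and $l\ne k$, define
$$T_{a,l}=\frac{(\delta_a-e_l)(\delta_a-e_l)^t-(\delta_a-e_k)(\delta_a-e_k)^t}{h_{kl}},\qquad\rho_{a,l}=\langle M,T_{a,l}\rangle.$$
The average of $\rho_{a,l}$ over $a\in G_k$ is $\bar\rho_{kl}=(e_k-e_l)^tM(e_k-e_l)/h_{kl}$. The first lemma is a form of the usual dual certificate [10, 11].

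**Lemma 1** *Let $\lambda\in\mathbb R$. Let $F$ be symmetric, with $FB^*=0$ and $F_{ab}=0$ for $a\sim b$. Suppose that $x^t(M+F)x\le\lambda|x|_2^2$ on $\ker B^*$, and that for all $k\ne l$, $a\in G_k$, $b\in G_l$,*
$$\tfrac12h_{kl}(\rho_{a,l}+\rho_{b,k}-\bar\rho_{kl}-\lambda)+F_{ab}>0.\tag{1}$$
*Then $B^*$ is the unique maximizer of $\langle M,\cdot\rangle$ on $\mathcal C$.*

For $S\subset[n]$, let $E^S$ be $E$ with the rows and columns in $S$ set to zero. Given $k\neq l$, let $y^S$ be the vector $(P+E^S)(e_k-e_l)$ with its coordinates in $S$ set to zero. It is independent of the rows of $E$ indexed by $S$. Put
$$Z_{a,l}=\sum_cE_{ac}\,y^{\{a\}}_c,\qquad D_{kl}=\Delta_{kl}+dh_{kl}.$$

**Lemma 2** *Under Assumption A, for $M=X^2$,*
$$h_{kl}\bar\rho_{kl}=(1+o(1))D_{kl},\qquad h_{kl}\rho_{a,l}=(1+o(1))D_{kl}+2Z_{a,l}+O(Q_\infty).$$
*If $\Delta_G(Q)\gg Q_\infty\ln n$, then also $Z_{a,l}=o(D_{kl})$.*

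The third lemma supplies the competitor. Related Gram constructions appear in [14, 9], and [8] proves failure by perturbing the true solution in a similar way.

**Lemma 3** *Let Assumptions A and B hold. Let $g$ be a fixed polynomial, positive on $[-3,3]$, with $\int g\,d\sigma=1$. There is a symmetric matrix $V$ such that:*

*(a) $V\mathbf 1=0$, $V_{aa}=1$, $\|V\|=O(1)$, and $V$ is positive definite on $\mathbf 1^\perp$;*

*(b) $n^{-1}\langle f(E/\sqrt d),V\rangle=\int fg\,d\sigma+o(1)$ for each fixed polynomial $f$;*

*(c) $V_{ab}\ge-\gamma$ with $\gamma=(\ln n)^C/\sqrt d$. If $g$ has nonnegative coefficients, one can take $\gamma=(\ln n)^C/\sqrt n$.*

*Success.* Apply Lemma 1 with $M=X^2$, $F=0$ and $\lambda=\|E\|^2\le(4+o(1))d$. The spectral condition holds because $Xx=Ex$ on $\ker B^*$. By Lemma 2,
$$\rho_{a,l}+\rho_{b,k}-\bar\rho_{kl}=(1+o(1))D_{kl}/h_{kl}\ge(4+\varepsilon-o(1))d,$$
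so (1) holds.

*Failure.* We prove a stronger statement. Under Assumptions A and B, for fixed $\varepsilon\in(0,1)$,
$$\mathbf P\text{ fails whenever }\min_{a,l}\rho_{a,l}\le(4-\varepsilon)d.\tag{2}$$
This gives (ii), since $\min\rho_{a,l}\le\min\bar\rho_{kl}=(1+o(1))(s+1)d$.

Take $g$ proportional to $(4+x)^r$, with $r$ so large that $\int x^2g\,d\sigma>4-\varepsilon/2$. Let $V,\gamma$ come from Lemma 3, and let $(a,l)$ attain the minimum. Set
$$H=\frac Vn-\gamma\Big(B^*-\frac Jn\Big)-\tau T_{a,l},\qquad\tau=1-\gamma(K-1)\in[0,1].$$
The matrix $T_{a,l}$ has trace 1 and annihilates $\mathbf 1$. Its entries between different communities are nonpositive, and its quadratic form vanishes on $\ker B^*$.

Hence $H$ has trace 0 and annihilates $\mathbf 1$. Its entries between different communities are nonnegative, and its quadratic form is positive definite on $\ker B^*$. By a Schur complement, $B^*+tH\succeq0$ for small $t>0$. Thus $B^*+tH\in\mathcal C$ for small $t>0$.

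We have $|P(I-J/n)|_F^2=n\bar\Delta/2=o(nd)$. So (a) and (b) give
$$\frac1n\langle X^2,V\rangle=\frac1n|XV^{1/2}|_F^2=\frac1n|EV^{1/2}|_F^2+o(d)\ge(4-\varepsilon/2-o(1))d.$$
By Assumption B,
$$\gamma\langle X^2,B^*-J/n\rangle\le\gamma\big(n\bar\Delta+2K\|E\|^2\big)=o(d).$$
Finally, $\tau\rho_{a,l}\le(4-\varepsilon)d$. Therefore $\langle X^2,H\rangle>0$, which proves (2). ∎

#### 5.1.1 Proof of Lemma 1

Let $\Pi=I-B^*$, $M'=M-\lambda I$ and $R=M'-\Pi M'\Pi$. Define $N_{ab}=\frac12(\delta_a-\delta_b)^tR(\delta_a-\delta_b)$.

For $a\in G_k$ and $b\in G_l$, write $\delta_a-\delta_b=v+w$ with $v=e_k-e_l$ and $w\in\ker B^*$. Then $N_{ab}=\frac12v^tM'v+v^tM'w$. This vanishes if $k=l$, and is the first term of (1) otherwise.

For $B\in\mathcal C$, the row sums give $\langle R,B\rangle=\operatorname{tr}R-\langle N,B\rangle$. Since $F=\Pi F\Pi$,
$$\langle M,B^*-B\rangle=\langle N+F,B\rangle+\langle-\Pi(M'+F)\Pi,B\rangle.$$
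Both terms are nonnegative, and the first is positive unless $B$ vanishes between communities. In that case $BB^*=B^*$. Then $B-B^*=\Pi B\Pi$ is positive semi-definite with trace zero, so $B=B^*$. ∎

#### 5.1.2 Proof of Lemma 2

For deterministic $v,z$, the norm $|Xv-z|_2$ is a convex, $\sqrt2|v|_2$-Lipschitz function of the edge variables. Its mean square is $|(\mathbb EX)v-z|_2^2+(1+o(1))d|v|_2^2$, and $\|\mathbb EX-P\|\le1$. By (F2), with probability at least $1-n^{-10}$,
$$|Xv-z|_2^2=(1+o(1))\big(|Pv-z|_2^2+d|v|_2^2\big).\tag{3}$$
Taking $v=e_k-e_l$ and $z=0$ gives the first claim.

Keep this $v$, and use $X\delta_a=Pe_k+E\delta_a$ to write
$$h_{kl}\rho_{a,l}=|Xe_l-Pe_k|_2^2-|Xe_k-Pe_k|_2^2+2\langle E\delta_a,Xv\rangle.$$
By (3), the two squares are $(1+o(1))(\Delta_{kl}+d/n_l)$ and $(1+o(1))d/n_k$. Moreover,
$$\langle E\delta_a,Xv\rangle=Z_{a,l}+\frac1{n_k}\sum_{c\ne a}E_{ac}^2-P_{aa}(Xv)_a.$$
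The sum is $(1+o(1))d$ by (F3), and $|(Xv)_a|\le1$. This gives the second claim.

For a deterministic $S$, (F3) gives, with probability at least $1-n^{-9}$,
$$|y^S|_\infty\le|Pv|_\infty+O\big(\sqrt{Q_\infty h_{kl}\ln n}+h_{kl}\ln n\big).\tag{4}$$
Also $|y^S|_2\le\sqrt{\Delta_{kl}}+\|E\|\sqrt{h_{kl}}=O(\sqrt{D_{kl}})$. Applying (F3) conditionally on $y^{\{a\}}$ yields
$$|Z_{a,l}|=O\big(\sqrt{Q_\infty D_{kl}\ln n}+Q_\infty\ln n+h_{kl}\ln^2n\big).$$
The last claim follows, because $d\gg\ln^2n$. ∎

#### 5.1.3 Proof of Lemma 3

Let $W_{ab}=\mathcal E_{ab}/\sqrt d$ if $P_{ab}\le Ld/n$, and $W_{ab}=0$ otherwise. Then
$$|W_{ab}|\le d^{-1/2},\qquad W_{ab}\ge-L\sqrt d/n,\qquad\mathbb EW_{ab}^2\le L/n.$$
By (F1), (F3) and Assumption B,
$$\|W-E/\sqrt d\|=o(1),\qquad\sum_bW_{ab}^2=1+o(1),\qquad\sum_b|W_{ab}|=O(\sqrt d).\tag{5}$$

Fix $j$. The entry $(W^j)_{ab}$ is the total weight of the walks of length $j$ from $a$ to $b$. Replacing $x,y,x$ by $x$ as long as possible turns a walk into a unique non-backtracking walk, its *reduction*. Let $W^{j,i}_{ab}$ be the contribution of the walks whose reduction has length $i$.

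*A moment bound.* We claim that for $i,r\ge1$ and all $a,b$,
$$\mathbb E(W^{j,i}_{ab})^{2r}\le(Cr)^{Cr}\mu_i^r,\qquad\mu_i=\max(d^{-i},L/n).\tag{6}$$
Expand the power into $2r$ walks, and group the terms by the pattern of coincidences among their vertices. There are at most $(Cr)^{Cr}$ patterns. A pattern contributes only if each edge is crossed at least twice, so its union graph has $t\le rj$ edges.

Choose a spanning forest rooted at $\{a,b\}$, and let $z$ be the number of edges outside it. Thus $z$ is the number of edges minus the number of non-root vertices. Use $\mathbb E|W_{xy}|^u\le d^{1-u/2}\mathbb EW_{xy}^2$ for $u\ge2$, and sum over the vertex labels from the leaves to the roots. The pattern contributes at most
$$C^rd^{\,t-rj}(L/n)^z.$$

Now build the union graph from $\{a,b\}$, adding first the $2r$ reductions one at a time. A new vertex of a reduction meets at least two new edges, and the first new edge meets an old vertex. So a reduction that brings new edges brings more edges than vertices. It raises $z$ by at least one while adding at most $i$ edges. The erased edges, added afterwards, cannot lower $z$, and there are at most $r(j-i)$ of them. Hence
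$$t\le iz+r(j-i).$$
If $z<r$, the contribution is at most $C^rd^{-i(r-z)}(L/n)^z\le C^r\mu_i^r$. If $z\ge r$, the same bound follows from $t\le rj$. This proves (6). Markov's inequality with $r=\lceil\ln n\rceil$ gives $W^{j,i}_{ab}\prec\sqrt{\mu_i}$.

*Off-diagonal entries.* For $a\ne b$ only $i\ge1$ occurs, so $(W^j)_{ab}\prec d^{-1/2}$. We also claim that
$$(W^j)_{ab}\ge-(\ln n)^C/\sqrt n.\tag{7}$$
If $d^i>n$, we already know that $W^{j,i}_{ab}\prec n^{-1/2}$. Suppose that $d^i\le n$. The weight of a walk is the weight of its reduction times a product of squares. By (5), these products sum to $O(1)$ over the walks with a given reduction.

A reduction of negative weight uses a negative entry, of size at most $L\sqrt d/n$. Sum over its other $i-1$ steps, starting from both ends and using (5). This gives
$$W^{j,i}_{ab}\ge-O(d^{i/2}/n)\ge-O(n^{-1/2}),$$
which proves (7).

*Diagonal entries.* For a walk counted in $W^{j,0}_{aa}$, the reduced lengths of the initial segments form a Dyck path. A descending step is forced. An ascending step is free, apart from at most one forbidden vertex. The weight is the product of the squared entries over the ascending steps. So (5) gives $W^{j,0}_{aa}=c_j+o(1)$.

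Using (6) with $r=1$ and with $r=\lceil\ln n\rceil$, we obtain
$$\frac1n\sum_a\big((W^j)_{aa}-c_j\big)^2=o(1),\qquad\text{and}\qquad\max_a|(W^j)_{aa}-c_j|=o(1)\ \text{ if }d\ggg1.\tag{8}$$

*Construction of $V$.* Since $\|W\|\le3$, the spectrum of $g(W)$ lies between two positive constants. The same is true of its diagonal part $\Lambda_0$, and of $V_0=\Lambda_0^{-1/2}g(W)\Lambda_0^{-1/2}$. The matrix $V_0$ has unit diagonal, and satisfies (c) by the off-diagonal bounds. By (8), $|V_0-g(W)|_F^2=o(n)$.

Let $I_0=I-J/n$. The entries of $I_0V_0I_0-V_0$ are $O(n^{-1/2})$, because $|V_0\mathbf 1|_\infty=O(\sqrt n)$. For diagonal $\Lambda$ we have $(I_0\Lambda I_0)_{aa}=(1-2/n)\Lambda_{aa}+n^{-2}\operatorname{tr}\Lambda$. So we can choose $\Lambda$ with $\|\Lambda\|=O(n^{-1/2})$ such that
$$V=I_0(V_0+\Lambda)I_0$$
has unit diagonal. Then (a) and (c) hold, and $|V-V_0|_F=O(1)$. Finally, by (5) and (8),
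$$\frac1n\langle f(E/\sqrt d),V\rangle=\frac1n\operatorname{tr}\,(fg)(W)+o(1)=\int fg\,d\sigma+o(1).\qquad∎$$

### 5.2 Proof of Theorem 2

In the planted partition model,
$$q=O(d/n),\qquad m|p-q|=\sqrt{sd},\qquad\Delta_{kl}=2sd/m.$$
Assumption B holds whenever $s=O(1+\xi)$. Indeed, either $p\le2q$ or $mp\le2\sqrt{sd}=o(d)$, and $n\bar\Delta/d\le2sK=O(K+\ln n)$.

We may argue along subsequences. If $s\ge(1+\varepsilon)s^*$ and $sK\gg\ln n$, then
$$Q_\infty/\Delta_G(Q)=O\big(1/(sK)+1/\sqrt{sd}\big)=o(1/\ln n),$$
and Theorem 1(i) applies. If $s\le(1-\varepsilon)s^*$ and $K\gg\ln n$, then $s^*\to3$ and Theorem 1(ii) applies. It remains to treat $(s+1)K=O(\ln n)$. In this case $|p-q|=o(d/n)$, so every edge variable has variance $(1+o(1))d/n$.

*The smallest $\rho_{a,l}$.* For a deterministic $S$ with $|S|=o(m)$, (F2) and (4) give, with probability $1-O(n^{-9})$,
$$|y^S|_2^2=(1+o(1))\frac{2(s+1)d}m,\qquad|y^S|_\infty\le\beta=O\Big(\frac{\sqrt{d\xi}}m\Big).$$
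Put $\varsigma^2=2(s+1)d^2/(mn)$, and note that $\beta\sqrt{\ln n}/\varsigma=O(\ln n/\sqrt d)\to0$. For $a\in S$ and fixed $u>0$, on the event above, (F3) gives
$$\mathbb P\Big(\sum_cE_{ac}y^S_c\le-u\varsigma\sqrt{2\ln n}\ \Big|\ y^S\Big)=n^{-u^2+o(1)}.\tag{9}$$
Taking $S=\{a\}$ and a union bound shows that $\min Z_{a,l}\ge-(1+o(1))\varsigma\sqrt{2\ln n}$.

For the reverse inequality, fix $u<1$ and a set $S\subset G_k$ of size $\lceil n^u\rceil$. The sums in (9) are conditionally independent for $a\in S$. Since $u>u^2$, one of them is at most $-u\varsigma\sqrt{2\ln n}$.

The vector $y^{\{a\}}-y^S$ is independent of row $a$. Its entries are at most $2\beta$ in size, and its squared norm is at most $|S|(\beta^2+\|E\|^2/m^2)=o(d/m)$. By (F3), each of these sums is therefore within $o(\varsigma\sqrt{\ln n})$ of $Z_{a,l}$. Letting $u\to1$ and using Lemma 2, we get
$$\frac1d\min_{a,l}\rho_{a,l}=w\big[(1+o(1))w-(2+o(1))\sqrt\xi\,\big],\qquad w=\sqrt{s+1}.\tag{10}$$
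The value $w^*=\sqrt{s^*+1}$ satisfies $w^*-2\sqrt\xi=4/w^*$.

*Failure.* Here $w\le(1-\varepsilon')w^*$ for a constant $\varepsilon'>0$. The bracket in (10) is then at most $4/w^*$. So $\min\rho_{a,l}\le4(1-\varepsilon')d$, and (2) applies.

*Success.* Here $w\ge(1+\varepsilon')w^*$ and $s\asymp\xi$. By (10), there is a constant $\kappa>0$ with $\min\rho_{a,l}\ge(4+5\kappa s)d$. Take $\lambda=(4+\kappa s)d$. Condition (1) involves two vertices, and we use $F$ to handle the pairs where both are atypical.

Call $a\in G_k$ *bad for $l$* if $\rho_{a,l}<\bar\rho_{kl}-\kappa sd$. By Lemma 2, this forces $Z_{a,l}\le-\kappa sd/(2m)$. By (9) and Markov's inequality, for some constant $c>0$ and all $k\neq l$, the bad vertices form a fraction at most $\nu=n^{-c}$ of $G_k$.

Let $\phi_{kl}$ be their indicator on $G_k$, minus its mean. For $a\in G_k$ and $b\in G_l$, set
$$F_{ab}=\frac{3sd}m\,\phi_{kl}(a)\,\phi_{lk}(b),$$
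and set $F_{ab}=0$ for $a\sim b$. Then $FB^*=0$ and $\|F\|\le|F|_F\le3sdK\nu=o(sd)$. So the spectral condition of Lemma 1 holds.

If $a$ is bad for $l$ and $b$ is bad for $k$, we use $\bar\rho_{kl}\le2sd$. The left side of (1) is then at least $(-2+3(1-\nu)^2)sd/m$. Otherwise it is at least $(3\kappa-3\nu)sd/m$. Both bounds are positive, and Lemma 1 concludes. ∎

### 5.3 Proof of Theorem 3 and Proposition 1

From now on $W=\mathcal E/\sqrt d$. By (5), the estimate (8) also holds for this matrix. Call a matrix *negligible* if its off-diagonal entries are $o(1/m)$ and its diagonal entries are $o(1)$. If $R$ is negligible, then all entries of $RB^*$ are $o(1/m)$.

**Lemma 4** *In the setting of Theorem 3, a fixed product of the matrices $W$, $B^*$ and $J/n$ is negligible if it contains $J/n$. For fixed $t\ge1$ and $j_0,\dots,j_t\ge0$, the following matrix is also negligible:*
$$W^{j_0}B^*W^{j_1}\cdots B^*W^{j_t}-c_{j_0}\cdots c_{j_t}B^*.$$

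**Lemma 5** *Let all communities have size $m$, and let $\alpha,\alpha_0$ and $\varepsilon>0$ be constants. Let $M=M_0+\alpha B^*+R$, with $M_0,R$ symmetric and $R$ negligible. Suppose that $M_0B^*=\alpha_0B^*+o(1/m)$ entrywise and $\lambda_{\max}(M_0)\le\alpha_0+\alpha-\varepsilon$. Then $B^*$ is the unique maximizer of $\langle M,\cdot\rangle$ on $\mathcal C$.*

Let $\mathcal J_\theta$ be the infinite tridiagonal matrix with diagonal $(\theta,0,0,\dots)$ and ones next to the diagonal. By induction, $U_j(\mathcal J_\theta)\delta_1=\sum_{i=0}^j\theta^{j-i}\delta_{i+1}$. Hence
$$\tilde f(\theta)=f(\mathcal J_\theta)_{11}.\tag{11}$$
Note also that $(\mathcal J_0^j)_{11}=c_j$.

*Success.* We have $P=qJ+m(p-q)B^*$ and $n\hat q=nq+O(\sqrt d)$. Therefore
$$Y=(1+o(1))W+o(1)I+(\theta+o(1))B^*+O(1)\,J/n,\tag{12}$$
with scalar coefficients. Expand $f(Y)$ into products and apply Lemma 4. The coefficients $c_{j_0}\cdots c_{j_t}$ are exactly those that arise when $f(\mathcal J_0+\theta\delta_1\delta_1^t)_{11}$ is expanded. By (11),
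$$f(Y)=f_{(n)}(W)+\big(\tilde f(\theta)-\tilde f(0)\big)B^*+R,$$
where $R$ is negligible and the coefficients of the polynomial $f_{(n)}$ tend to those of $f$.

Lemma 4, followed by multiplication by $B^*$, also gives $f_{(n)}(W)B^*=\tilde f(0)B^*+o(1/m)$ entrywise. By (F1), $\lambda_{\max}(f_{(n)}(W))\le\max_{[-2,2]}f+o(1)$. Lemma 5 now proves (i).

*Failure.* Take $V$ from Lemma 3 and set
$$H=\frac Vn-\frac{B^*-J/n}{K-1}.$$
This matrix has null diagonal and null row sums. If $\gamma\le1/K$, then for small $t>0$ the matrix $B^*+tH$ lies in $\mathcal C$ and has diagonal $1/m$.

By (12), $\|Y\|=O(1)$ and $|Y-E/\sqrt d|_F^2=o(n)$. The expansion above gives $\langle f(Y),B^*\rangle=K(\tilde f(\theta)+o(1))$. Since $K\to\infty$,
$$\langle f(Y),H\rangle=\int fg\,d\sigma-\tilde f(\theta)+o(1).$$
With $g\propto(4+x)^r$ and $r$ large, the integral is close to $f(2)$, and $\gamma\le1/K$ because $K\lll\sqrt n$. If $K\lll\sqrt d$, we may instead take $g\propto(26-(x-x_0)^2)^r$, where $x_0$ maximizes $f$ on $[-2,2]$. This proves (ii).

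For Proposition 1, use the same $H$ with $g\propto(4+x)^r$. The variable $\langle\mathcal E,B^*-J/n\rangle$ has variance $O(K)$, and $\langle P,V\rangle=O(K\sqrt d)$. So for any $K\ge2$,
$$\langle X,H\rangle/\sqrt d=\int xg\,d\sigma-\sqrt s+o(1),$$
which is positive for large $r$. ∎

#### 5.3.1 Proof of Lemma 4

Let $\mu=\max(mQ_\infty/d,\,1/d,\,1/m)$. Since $mQ_\infty/d=O(1/K+1/\sqrt d)$, we have $\mu\lll1$. Let $A$ be a fixed, possibly empty, product of $W$, $B^*$ and $J/n$. Let $\Omega$ be the off-diagonal part of $W^j$. We claim that
$$(A\mathbf 1)_a\prec1,\qquad m(AB^*\Omega)_{aa}\prec1,\qquad m(AB^*\Omega)_{ab}\prec\sqrt\mu\quad(a\ne b).\tag{13}$$

The first quantity is a sum over walks from $a$. The others are sums over pairs of walks:
$$m(AB^*\Omega)_{ab}=\sum_{x\sim y,\ y\ne b}A_{ax}(W^j)_{by}.$$
Expand the $2r$-th moment by patterns, as for (6). Form a multigraph with one edge for each pair of vertices crossed by $W$-steps, and a separate edge or loop for each other step. Give an edge the weight $\mathbb EW_{xy}^2$, $B^*_{xy}$ or $1/n$, according to its type. These three kernels have entries at most $\mu$ and row sums at most 2.

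Each $W$-edge must be crossed at least twice. Let $\chi$ be the total number of crossings beyond the second. Choose a spanning forest rooted at the starting points, and let $z$ count the edges outside it. Summing from the leaves bounds the contribution of the pattern by $C^r\mu^{\chi/2+z}\le C^r$. With $r=\lceil\ln n\rceil$, this gives the first two bounds in (13).

Let $a\ne b$. If a pair of walks stays in the forest, then $x$ lies in the tree of $a$ and $y$ is a non-root vertex of the tree of $b$. The second walk crosses the edge from $y$ to its parent, which is thus a $W$-edge. Let $z'$ be the number of distinct vertices $y$ obtained in this way.

Once the tree of $a$ is labeled, each such $y$ is confined to one community. Summing over its label gives a factor at most $mQ_\infty/d\le\mu$. The bound improves to $C^r\mu^{\chi/2+z+z'}$.

Each of the $2r$ pairs of walks crosses one of the $z+z'$ edges just singled out. These edges are crossed at most $2(z+z')+\chi$ times in total. So $\chi/2+z+z'\ge r$, which proves (13).

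A product containing $J/n$ has entries $(A\mathbf 1)_a(A'\mathbf 1)_b/n\prec1/n$, for two products $A,A'$. It is negligible because $K\ggg1$.

Next, suppose that $AB^*=\alpha B^*+o(1/m)$ entrywise. Split $W^j$ into its diagonal part and $\Omega$. By (8) and (13), the matrix $AB^*W^j-\alpha c_jB^*$ is negligible. Consequently $AB^*W^jB^*=\alpha c_jB^*+o(1/m)$ entrywise.

The case $A=I$, transposed and then multiplied by $B^*$, gives $W^{j_0}B^*=c_{j_0}B^*+o(1/m)$ entrywise. Induction on $t$ finishes the proof. ∎

#### 5.3.2 Proof of Lemma 5

Raise all entries of $R$ between different communities to their common maximum. This leaves the value of $B^*$ unchanged and can only help its competitors. Then subtract that multiple of $J$, whose inner product with $B$ is constant on $\mathcal C$. We may thus assume that $R$ is block diagonal, with absolute row sums $o(1)$.

Now $M(e_k-e_l)=(\alpha_0+\alpha)(e_k-e_l)+o(1/m)$ entrywise. Hence all $\rho_{a,l}$ and $\bar\rho_{kl}$ equal $\alpha_0+\alpha+o(1)$. Apply Lemma 1 with $F=0$ and $\lambda=\lambda_{\max}(M_0)+\|R\|$. ∎

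This lemma also gives the example announced in Section 4. Take $m=n^{1/3}$, $q=n^{-1/2}$ and $p=(\ln n)/\sqrt m$, so that $s\to0$. By (F3), the off-diagonal entries of $X^2$ are $(\mathbf 1\{a\sim b\}+o(1))\ln^2n$, and the degrees agree up to $O(n^{1/4}\sqrt{\ln n})$. So $X^2/(m\ln^2n)$ is the sum of $B^*$, a multiple of $I$ and a negligible matrix. By Lemma 5 with $M_0=0$, the program $\mathbf P$ succeeds.

### 5.4 Proof of Corollary 1

Let $\pi$ be the polynomial that is squared in the definition of $f_\ell$. By induction on $k$, using the recurrence for $U_j$,
$$(x-2)\pi=kU_k-(k+1)U_{k-1}\quad\text{if }\ell=2k-1,$$
$$(x^2-4)\pi=kU_{k+1}-(k+2)U_{k-1}\quad\text{if }\ell=2k.$$
For $i\le j$ we have $U_iU_j=U_{j-i}+U_{j-i+2}+\dots+U_{j+i}$. It follows that
$$\tilde f_{2k-1}(\theta)=(k\theta-k-1)\,\widetilde{U_{k-1}\pi}(\theta),\qquad\tilde f_{2k}(\theta)=(k\theta^2-k-2)\,\widetilde{U_{k-1}\pi}(\theta).$$
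The last factor has nonnegative coefficients and a positive constant term. So $\tilde f_\ell(\theta)$ has the sign of $\theta^2-s_\ell$. Since $\max_{[-2,2]}f_\ell=f_\ell(2)=0$, Theorem 3 gives the first claim.

For the second claim we use Gaussian quadrature. Let $\theta^2<s_\ell$, and let $\mathcal A$ be the top-left corner of $\mathcal J_\theta$ of size $\lfloor\ell/2\rfloor+1$. If $\ell$ is even, replace its last diagonal entry by a number $c$ to be chosen. Closed walks of length at most $\ell$ from the index 1 do not see these changes. By (11), $\tilde f(\theta)=f(\mathcal A)_{11}$ whenever $\deg f\le\ell$.

The leading principal minors of $2I\mp\mathcal J_\theta$ are $D_i^\pm=i+1\mp i\theta$. For $\ell\in\{2k-1,2k\}$ they are positive for all $i\le k$, because $\theta<1+1/k$. If $\ell=2k$, the last minors of $2I\mp\mathcal A$ are $D^\pm_{k+1}\mp cD_k^\pm$. Some $c$ makes both positive, since
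$$D^+_{k+1}D^-_k+D^-_{k+1}D^+_k=2(k+1)(k+2-k\theta^2)>0.$$
In both cases the spectrum of $\mathcal A$ lies in $(-2,2)$.

As $\mathcal A$ is an irreducible tridiagonal matrix, its eigenvalues are simple and its eigenvectors have nonzero first coordinates. Thus $\tilde f(\theta)$ is an average of $f$, with positive weights, over $\lfloor\ell/2\rfloor+1$ distinct interior points.

If this average equaled $\max_{[-2,2]}f$, each of these points would be a double root of $f-\max_{[-2,2]}f$. That is impossible for a nonconstant $f$ of degree at most $\ell$. Hence $\tilde f(\theta)<\max_{[-2,2]}f$, and Theorem 3(ii) applies. ∎

## References

[1] I. Lemhadri and Y. Emin. Community recovery in the stochastic block model using PECOK. Preprint, 2018.

[2] F. Bunea, C. Giraud, M. Royer and N. Verzelen. PECOK: a convex optimization approach to variable clustering. Preprint, 2016.

[3] J. Peng and Y. Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 2007.

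[4] C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. arXiv:1807.07547.

[5] A. A. Amini and E. Levina. On semidefinite relaxations for the block model. arXiv:1406.5647.

[6] B. Hajek, Y. Wu and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming: extensions. arXiv:1502.07738.

[7] N. Agarwal, A. S. Bandeira, K. Koiliaris and A. Kolla. Multisection in the stochastic block model using semidefinite programming. arXiv:1507.02323.

[8] B. Hajek, Y. Wu and J. Xu. Semidefinite programs for exact recovery of a hidden community. arXiv:1602.06410.

[9] S. Guo, E. X. Fang and J. Lu. Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303.

[10] T. Iguchi, D. G. Mixon, J. Peterson and S. Villar. Probably certifiably correct k-means clustering. *Math. Program.*, 2017.

[11] X. Li, Y. Li, S. Ling, T. Strohmer and K. Wei. When do birds of a feather flock together? k-means, proximity, and conic programming. *Math. Program.*, 2020.

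[12] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

[13] J. Banks, S. Mohanty and P. Raghavendra. Local statistics, semidefinite programming, and community detection. arXiv:1911.01960.

[14] A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. *STOC*, 2016.

[15] B. Chin, E. Mossel, Y. Sohn and A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047.

[16] A. Carpentier, C. Giraud and N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. arXiv:2509.15822.

[17] A. Y. Zhang and H. H. Zhou. Minimax rates of community detection in stochastic block models. arXiv:1507.05313.

[18] R. Latała, R. van Handel and P. Youssef. The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.*, 2018.

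[19] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

[20] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
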